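\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{palatino}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\setlist{itemsep=2pt,topsep=6pt,parsep=0pt,partopsep=0pt}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\ucat}{{\sf ucat}}
\newcommand{\cyc}{\mathcal{C}}

\title[Unimodal Decomposition on Graphs]{Unimodal Decomposition on Graphs:\\ One Extra Mode per Independent Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baryshnikov and Ghrist compute a minimal unimodal decomposition of a density on a tree, in quadratic time in the worst case. For an edge-linear density on any finite connected graph with $V$ vertices and first Betti number $\beta$, we compute a decomposition with at most $\beta$ components more than the minimum, in implicit form, in $O(V+\beta\log(\beta+2))$ operations. On trees this is exact and takes linear time. For every $\beta\geq1$, achieving the error $\beta-1$ is NP-hard. Exact computation is NP-hard on every fixed homeomorphism type of connected graph other than the trees and the circle.
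\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A measured density is often a superposition of several sources, and one wants to know how few sources could account for it. If the sources are modelled by Gaussians, the answer depends on the coordinates. If each is only required to have contractible upper excursion sets, the answer is a topological invariant. It is a weighted relative of the geometric and Lusternik--Schnirelmann categories of a space \cite{BG11}.

Baryshnikov and Ghrist \cite{BG} showed how to compute this invariant on a tree. They singled out graphs as the next case, since the networks met in applications often have cycles. This paper extends their theorem to all finite connected graphs and determines, assuming $\mathrm{P}\neq\mathrm{NP}$, the additive error that a given number of independent cycles imposes on an efficient algorithm.

\subsection{Unimodal category}

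A continuous function $u\colon X\to[0,\infty)$ on a compact space is \emph{unimodal} if it is not identically zero and the sets $\{u\geq t\}$ are contractible for $0<t\leq\max u$.

\begin{dfn}[\cite{BG11}]
A \emph{unimodal decomposition} of $f\colon X\to[0,\infty)$ is an expression of $f$ as a finite sum of unimodal functions, its \emph{components}. The \emph{unimodal category} $\ucat(f)$ is the least possible number of components.
\end{dfn}

On the line, the category is computed by a sweep \cite{BG11}. Govc \cite{Govc} extended the sweep to functions of bounded variation and solved the problem on the circle. On a tree with $V$ vertices, the greedy algorithm of \cite{BG} finds a minimal decomposition in $O(V\,\ucat(f))$ operations. Assif and Baryshnikov \cite{AB} proved that the problem is NP-hard on graphs, including planar ones, by reductions in which the number of cycles is unbounded.

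Magee and Wang \cite{MW} studied a discrete variant. A \emph{monotone tree} in a graph is a rooted subtree with nonnegative values on its vertices, non-increasing away from the root; its value at the other vertices is zero. We write $\mu(f)$ for the least number of monotone trees whose sum agrees with $f$ at every vertex. They proved that computing $\mu$ is NP-hard, and left open whether it remains so on cactus graphs. By running the algorithm of \cite{BG} on a spanning tree, they found $\mu(f)+2\beta$ monotone trees or fewer, where $\beta$ is the first Betti number. This is the earlier result closest to ours.

\subsection{Contribution}

Call $f$ \emph{edge-linear} if it is affine on each edge. We assume this of the input, but not of the components. The inequality $\mu(f)\leq\ucat(f)$ always holds (Lemma \ref{lem:restrict}).

\begin{thm}\label{thm:main}
Let $f\geq0$ be edge-linear on a finite connected graph with $V$ vertices and first Betti number $\beta$. A unimodal decomposition of $f$ with at most
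\[
\mu(f)+\beta\ \leq\ \ucat(f)+\beta
\]
components can be computed, in implicit form, in $O(V+\beta\log(\beta+2))$ operations. In particular, on a tree, $\ucat(f)$ and an implicit minimal decomposition are computed in $O(V)$ operations.
\end{thm}

Arithmetic operations and comparisons have unit cost here. The \emph{implicit form} consists of the list of modes and $O(V+\beta)$ numbers, from which any one component can be written out in $O(V+\beta)$ operations. Some such form is needed even on trees, where every minimal decomposition may have on the order of $V\,\ucat(f)$ nonzero vertex values (\S\ref{sec:concl}).

The error $\beta$ is the best possible. In the next two statements, an \emph{input on $X$} is a graph homeomorphic to $X$ together with an edge-linear function whose vertex values are nonnegative integers written in binary.

\begin{thm}\label{thm:sharp}
For each $\beta\geq1$ there is a connected graph $X_\beta$ with first Betti number $\beta$ such that it is NP-hard, given an input $f$ on $X_\beta$, to find an integer $N$ with $\ucat(f)\leq N\leq\ucat(f)+\beta-1$. The same holds with $\mu$ in place of $\ucat$.
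\end{thm}

The graph $X_1$ is a circle with one tail, so this also answers the cactus question of \cite{MW} for $\mu$. It leads to a classification of the graphs on which exact computation is tractable.

\begin{thm}\label{thm:dichotomy}
Fix a finite connected graph $X$. Computing $\ucat(f)$ for inputs on $X$ takes polynomial time if $X$ is a tree or a circle, and is NP-hard otherwise.
\end{thm}

For edge-linear densities on trees we also obtain a min--max formula for the category, and we prove the monotonicity conjecture of \cite{BG11} for finite exponents (\S\ref{sec:trees}).

The method is to look for the modes before looking for the components. Each edge divides a fixed capacity between its two ends, and each vertex that is not a mode must collect its value of $f$ from the incident edges. On a tree this condition is necessary and sufficient. On a graph a component may meet itself around a cycle, and the $\beta$ extra modes are placed so as to prevent this.

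\section{Setup}\label{sec:setup}

\subsection{Linearization}

Throughout, $\Gamma$ is a finite connected simple graph with at least one edge. It has $V$ vertices and $V-1+\beta$ edges, and a \emph{cycle} is a subgraph homeomorphic to a circle. The function $f\geq0$ is edge-linear.

A continuous function that is constant or strictly monotone on each edge becomes edge-linear under a homeomorphism fixing the vertices, so its category depends only on its vertex values. After subdivision at critical points, this covers the tame densities of \cite{BG}.

\begin{lem}\label{lem:restrict}
The values of a unimodal function at the vertices are all zero or are those of a monotone tree. Hence $\mu(f)\leq\ucat(f)$.
\end{lem}

\begin{proof}
Let $u$ be unimodal and positive at some vertex. Every cycle is a retract of $\Gamma$, so a contractible subset contains no cycle. By compactness of cycles, $\{u>0\}$ contains none either. This set is also arcwise connected, so the vertices and closed edges contained in it form a tree $T$. Root $T$ at a vertex $r$ of largest value. For each vertex $w$ of $T$, the set $\{u\geq u(w)\}$ contains an arc from $r$ to $w$, which must be the path in $T$. Thus every ancestor of $w$ has value at least $u(w)$.
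\end{proof}

\subsection{Allocations}

The \emph{capacity} of an edge $e=vw$ is
\[
c(e)=\min(f(v),f(w)).
\]

\begin{dfn}
An \emph{allocation} $x$ assigns to each edge $e=vw$ two numbers $x(e,v),x(e,w)\geq0$ with
\begin{equation}\label{eq:cap}
x(e,v)+x(e,w)\leq c(e).
\end{equation}
It \emph{feeds a vertex} $v$ if $\sum_{e\ni v}x(e,v)=f(v)$. It \emph{feeds a cycle} $C$ if
\begin{equation}\label{eq:influx}
\sum_{v\in C}\ \sum_{e\ni v,\ e\not\subset C}x(e,v)\ \geq\ \max_C f .
\end{equation}
\end{dfn}

We call the left side of \eqref{eq:influx} the \emph{influx} of $C$. For a set of edges $I$, we write $x(I,v)$ for the sum of $x(e,v)$ over the edges $e\in I$ incident with $v$.

\begin{lem}\label{lem:necessary}
There are a set $R$ of at most $\mu(f)$ vertices and an allocation that feeds every vertex outside $R$ and every cycle disjoint from $R$.
\end{lem}

\begin{proof}
Take $\mu(f)$ monotone trees with sum $f$, and let $R$ be the set of their roots. Let $x(e,v)$ be the total value at $v$ of the trees in which $e$ joins $v$ to its parent. For $e=vw$, no tree is counted in both $x(e,v)$ and $x(e,w)$, and a tree counted in $x(e,v)$ is at least as large at $w$ as at $v$. So $x(e,v)+x(e,w)\leq f(w)$, and \eqref{eq:cap} follows by symmetry. Every vertex outside $R$ is fed by construction.

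Let $C$ be a cycle disjoint from $R$, and let $p$ be a vertex maximizing $f$ on $C$. In a tree containing $p$, the path from the root to $p$ first reaches $C$ at some vertex $v$, along an edge not in $C$. The tree contributes its value at $v$ to the influx, and this is at least its value at $p$. Summing over the trees gives \eqref{eq:influx}.
\end{proof}

Sorting components by the edge along which they arrive is also used in the hardness proof of \cite[Lemma 4.3]{AB}. Our construction rests on the following partial converse to Lemma \ref{lem:necessary}.

\begin{thm}\label{thm:assembly}
Let $M$ be a set of vertices, let $x$ be an allocation feeding every vertex outside $M$, and let $\mathcal E$ be a family of pairwise edge-disjoint cycles. Suppose that
\begin{enumerate}
\item every cycle not in $\mathcal E$ contains at least two vertices of $M$;
\item every cycle in $\mathcal E$ is fed by $x$ and contains exactly one vertex of $M$, which has degree two in $\Gamma$.
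\end{enumerate}
Then $f$ has a unimodal decomposition with one component for each $m\in M$ with $f(m)>0$, maximized at $m$. Its implicit form is computed from $M$, $x$ and $\mathcal E$ in $O(V+\beta)$ operations.
\end{thm}

The proof is given in \S\ref{sec:assembly}. We first explain how to find $M$ and $x$.

\section{Cutting}\label{sec:cutting}

Meeting every cycle twice can take $2\beta$ vertices. The next lemma lowers the count to $\beta$ by setting aside some edge-disjoint cycles. Its proof removes non-separating cycles one at a time, in the spirit of Thomassen and Toft \cite{TT}.

\begin{lem}\label{lem:cutting}
In $O(V+\beta\log(\beta+2))$ operations one can find a set $Z$ of vertices and a family $\cyc$ of pairwise edge-disjoint cycles such that $|Z|+|\cyc|\leq\beta$ and every cycle not in $\cyc$ contains at least two vertices of $Z$.
\end{lem}

\begin{proof}
In this proof loops and parallel edges are allowed, and isolated vertices are discarded as they appear. Number the edges $e_1,\dots,e_m$ so that each initial segment forms a connected graph. Start with $H=\Gamma$ and with $Z$ and $\cyc$ empty, and repeat the following round.
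\begin{enumerate}
\item Delete pendant edges of $H$ until none remain. Stop if $H$ is empty.
\item Let $j$ be the largest index such that the edges of $H$ of index at least $j$ contain a cycle. They contain exactly one; call it $C$.
\item Let $W$ be the set of vertices of $C$ of degree at least three in $H$. If $|W|\geq2$, add $W$ to $Z$. Otherwise add $C$ to $\cyc$.
\item Replace $H$ by the graph $H'$ obtained by deleting the edges of $C$.
\end{enumerate}

We claim that $H'$ is connected or empty. The index $j$ decreases from round to round, so the only edges of index less than $j$ deleted so far were pendant when deleted. The remaining ones therefore form a connected or empty graph. Suppose that a component $K$ of $H'$ contains none of them. Then $C$ is the only cycle of $K\cup C$, so $K$ is a tree meeting $C$ in at most one vertex. Some leaf of $K$ is then a leaf of $H$, contrary to step (1). This proves the claim.

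If $H'$ is empty, then $H=C$ has Betti number one. Otherwise $H'\cap C=W$ is nonempty, since $H$ is connected, and counting vertices and edges gives $\beta(H)=\beta(H')+|W|$. In both cases the Betti number falls by at least the increase in $|Z|+|\cyc|$. Hence $|Z|+|\cyc|\leq\beta$ at the end.

Let $D$ be a cycle of $\Gamma$. The first deletion of an edge of $D$ occurs in step (4), and at that moment $D\subset H$. If $D=C$, step (3) gives the assertion. If not, take a maximal path common to $C$ and $D$ with at least one edge. Its two ends are distinct and lie in $W$, so both are put in $Z$.

For the running time, the cases $\beta\leq1$ are immediate. If $\beta\geq2$, first delete pendant edges and suppress vertices of degree two. This takes $O(V+\beta)$ operations and leaves $m\leq3\beta-3$ edges. Scan these in decreasing order of index, keeping the forest of scanned, undeleted edges in a dynamic tree structure \cite{ST}. That structure supports insertion, deletion, rerooting, and finding a root or parent in $O(\log m)$ amortized time. Each edge is tested, inserted, listed on a cycle and deleted at most once, and degree counters detect pendant edges. The rounds thus cost $O(m\log m)$ in total.
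\end{proof}

\section{Greedy Algorithm}\label{sec:greedy}

\subsection{Selecting modes}

Let $Z$ be a set of vertices and $\cyc$ a family of pairwise edge-disjoint cycles, such that every cycle not in $\cyc$ meets $Z$. For each $C\in\cyc$, insert a new vertex $z_C$ at the midpoint of one edge of $C$. Put
\[
Z^*=Z\cup\{z_C: C\in\cyc\},\qquad \cyc_0=\{C\in\cyc: C\cap Z=\emptyset\}.
\]
The algorithm runs on this subdivided graph.

Deleting $Z^*$ leaves a forest. Root each of its trees, and let $e_v$ be the edge from $v$ to its parent. At a root we read $c(e_v)$, and any amount allocated on $e_v$, as zero. The other edges at $v$ are its \emph{lower edges}. Each leads to a child of $v$ or to $Z^*$.

For $C\in\cyc_0$, the vertices of $C$ other than $z_C$ form a path in the forest. The one nearest the root is the \emph{top} of $C$. The others have their parent edges on $C$, and we say that they \emph{hang on} $C$. Since the cycles are edge-disjoint, a vertex hangs on at most one of them.

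Partition the lower edges at $v$ into \emph{inlets} as follows. For each $C\in\cyc_0$ with top $v$, the two edges of $C$ at $v$ form one inlet. Every other lower edge is an inlet by itself.

Start with $S=\emptyset$, and treat the vertices $v$ of the forest with children before parents.
\begin{enumerate}
\item Give each lower edge $e=vw$ the \emph{offer}
\[
o(e)=\begin{cases} c(e) & \text{if } w\in Z^*\cup S,\\ c(e)-d(w)&\text{otherwise.}\end{cases}
\]
\item Give each inlet $I$ the offer $o(I)=\sum_{e\in I}o(e)$, with one exception. If $I$ is the pair of edges of a cycle $C$ with top $v$, and no vertex hanging on $C$ is in $S$, put
\begin{equation}\label{eq:offer}
o(I)=\min\Big(\sum_{e\in I}o(e),\ \ f(v)+\sum_{w\text{ hangs on }C}\tau(w)-\max_C f\Big).
\end{equation}
\item Let $d(v)=\max\big(0,\,f(v)-\sum_I o(I)\big)$ be the \emph{demand} of $v$. Add $v$ to $S$ if $d(v)>c(e_v)$ or some inlet at $v$ has a negative offer.
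\item If $v\notin S$ and $v$ hangs on $C$, put $\tau(v)=\min\big(f(v),\,\sum_{I\not\subset C}o(I)\big)$.
\end{enumerate}
This takes $O(V+\beta)$ operations, because the cycles in $\cyc$ are edge-disjoint. At a vertex outside $S$ all offers are nonnegative.

\subsection{Feasibility and minimality}

\begin{lem}\label{lem:feasible}
In $O(V+\beta)$ operations one can find an allocation on the subdivided graph that feeds every vertex outside $S\cup Z^*$ and every cycle of $\cyc_0$ disjoint from $S$.
\end{lem}

\begin{proof}
Allocate nothing to the vertices of $S\cup Z^*$. Every other vertex $v$ draws from its inlets in turn, taking as much as their offers allow until it has $f(v)$. If $v$ hangs on $C$, the inlet lying on $C$ comes last. The amount drawn from an inlet is divided among its edges so that no edge exceeds its own offer. What is still missing is $d(v)$, and we put $x(e_v,v)=d(v)$. Then $v$ is fed, and \eqref{eq:cap} follows from step (1) and the inequality $d(v)\leq c(e_v)$.

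Let $C\in\cyc_0$ be disjoint from $S$, with top $v$ and inlet $I$ at $v$. Each $w$ hanging on $C$ draws exactly $\tau(w)$ from edges not in $C$. The top draws at least $f(v)-o(I)$ from such edges. By \eqref{eq:offer}, the influx is at least $\max_Cf$.
\end{proof}

For $s\in S$, let $T_s$ consist of $s$ and the vertices reached by descending from $s$ in the forest without entering another vertex of $S$. The sets $T_s$ are pairwise disjoint. We use them as in the classical proof that packing and piercing numbers agree for subtrees of a tree \cite{GL}.

\begin{lem}\label{lem:minimal}
Let $R$ be a set of vertices of the original graph $\Gamma$. Suppose that an allocation $y$ on $\Gamma$ feeds every vertex outside $R$ and every cycle of $\cyc_0$ disjoint from $R$. Then $R$ meets every $T_s$. In particular $|S|\leq|R\setminus Z|$.
\end{lem}

\begin{proof}
Transfer $y$ to the subdivided graph by keeping the amounts at the old vertices and allocating zero to the new ones. Each half of an edge has at least the capacity of the whole, so this is an allocation. It feeds the same old vertices and the same cycles.

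Suppose that $R\cap T_s=\emptyset$, so that $y$ feeds every vertex of $T_s$. We show, with children before parents, that each $v\in T_s$ satisfies
\begin{equation}\label{eq:dominate}
y(I,v)\leq o(I)\ \text{ for every inlet $I$ at $v$},\qquad y(e_v,v)\geq d(v).
\end{equation}
The second inequality follows from the first because $v$ is fed.

Consider a lower edge $e=vw$. If $w\in Z^*\cup S$, then $y(e,v)\leq c(e)=o(e)$. Otherwise $w\in T_s$, and $y(e,v)\leq c(e)-y(e,w)\leq o(e)$ by induction. It remains to check the second term of \eqref{eq:offer} when that formula applies. In that case all old vertices of $C$ lie in $T_s$, so $y$ feeds $C$. A vertex $w$ hanging on $C$ receives at most $\tau(w)$ from edges not in $C$, by induction and because it is fed. Thus
\[
\max_Cf\leq f(v)-y(I,v)+\sum_{w\text{ hangs on }C}\tau(w),
\]
which completes the proof of \eqref{eq:dominate}.

At $v=s$, \eqref{eq:dominate} shows that all offers are nonnegative and that $d(s)\leq c(e_s)$. This contradicts $s\in S$.
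\end{proof}

\section{Paths and leaf functions}\label{sec:assembly}

\subsection{Slicing a path}

We first decompose $f$ along a path. The construction adapts Govc's description of the sweep on the line as a horizontal slicing of the region between two monotone functions \cite[\S3.1]{Govc}.

\begin{lem}\label{lem:path}
Let $x$ be an allocation on a path $P=v_0\cdots v_k$, $k\geq1$, such that the numbers $\sigma_i=f(v_i)-x(P,v_i)$ are nonnegative. Then $f=w_0+\dots+w_k$ on $P$, where $w_i\geq0$ is continuous, piecewise linear and non-increasing away from $v_i$, and $w_i(v_i)=\sigma_i$. Moreover, if $\sigma_1+\dots+\sigma_{k-1}\geq\max_Pf$, then $w_0$ and $w_k$ are nowhere both positive.
\end{lem}

\begin{proof}
Let $a_i$ and $b_i$ be the amounts allocated to $v_i$ by the preceding and following edges, with $a_0=b_k=0$. Put $\lambda_i=\sigma_0+\dots+\sigma_{i-1}$, and define edge-linear functions $D$ and $A$ by
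\[
D(v_i)=\lambda_i-a_i,\qquad A(v_i)=\lambda_{i+1}+b_i .
\]
Then $A-D=f$. Both functions are non-decreasing, since by \eqref{eq:cap}
\begin{align*}
D(v_{i+1})-D(v_i)&=f(v_i)-b_i-a_{i+1}\geq0,\\
A(v_{i+1})-A(v_i)&=f(v_{i+1})-b_i-a_{i+1}\geq0 .
\end{align*}
In particular $0\leq D\leq A\leq\lambda_{k+1}$. Define
\begin{equation}\label{eq:slice}
w_i(p)=\text{length of }\ [D(p),A(p)]\cap[\lambda_i,\lambda_{i+1}].
\end{equation}
These functions sum to $f$. Up to $v_i$ we have $D\leq\lambda_i$, so $w_i$ is non-decreasing there. From $v_i$ on we have $A\geq\lambda_{i+1}$, so it is non-increasing. At $v_i$ both inequalities hold, and $w_i(v_i)=\sigma_i$.

If $w_0(p)$ and $w_k(p)$ are positive, then $D(p)<\lambda_1$ and $A(p)>\lambda_k$. Hence $f(p)>\sigma_1+\dots+\sigma_{k-1}$.
\end{proof}

\subsection{Assembling the components}

The next proof builds functions that decrease away from prescribed leaves of a tree, like the leaf functions of \cite{BG}. Here they are given by a product formula.

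\begin{proof}[Proof of Theorem \ref{thm:assembly}]
Set $x(e,m)=0$ for all $m\in M$. By the degree condition, this does not change the influx of a cycle in $\mathcal E$. Cut $\Gamma$ at $M$, replacing each $m\in M$ by a separate leaf on each incident edge. Call these leaves \emph{sources}. Every cycle meets $M$, so the result is a forest.

Each cycle of $\mathcal E$ becomes a path between two sources. These paths, together with the remaining single edges, partition the edges of the forest into \emph{segments}. For a vertex $v$ of a segment $P$, put $\sigma_P(v)=f(v)-x(P,v)\geq0$, and let $w_{P,v}$ be the function given by Lemma \ref{lem:path}. It vanishes identically if $\sigma_P(v)=0$.

A source $\ell$ \emph{enters} a segment $P$ of its tree at the vertex $v$ of $P$ nearest to $\ell$. Define $g_\ell$ to be zero on the other trees, put $g_\ell(\ell)=f(\ell)$, and proceed outward by
\begin{equation}\label{eq:product}
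g_\ell(p)=g_\ell(v)\,\frac{w_{P,v}(p)}{\sigma_P(v)}\qquad(p\in P\setminus\{v\}),
\end{equation}
where the quotient is read as zero if $\sigma_P(v)=0$. We claim that, for every segment $P$ and every vertex $v$ of $P$,
\begin{equation}\label{eq:balance}
\sum_{\ell\text{ enters $P$ at }v}g_\ell(v)=\sigma_P(v).
\end{equation}

We use induction on the size of the branch containing $v$ after the edges of $P$ are deleted. If $v$ is a source, both sides equal $f(v)$. Otherwise each source in the sum reaches $v$ through a segment $Q\neq P$, which it enters at a vertex $v'\neq v$. The branch for $(Q,v')$ is smaller than that for $(P,v)$. By induction and \eqref{eq:product}, the sources arriving through $Q$ contribute
\[
\sum_{v'\in Q,\ v'\neq v}w_{Q,v'}(v)=f(v)-\sigma_Q(v)=x(Q,v).
\]
Since $v$ is fed, the sum over $Q\neq P$ is $f(v)-x(P,v)$. This proves \eqref{eq:balance}.

By \eqref{eq:balance}, $g_\ell(v)=0$ whenever the denominator in \eqref{eq:product} vanishes. So $g_\ell$ is continuous and non-increasing away from $\ell$. Also $\sum_\ell g_\ell=\sum_vw_{P,v}=f$ on each segment $P$. Since $g_{\ell'}(\ell')=f(\ell')$ at each source $\ell'$, every other $g_\ell$ vanishes there.

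For $m\in M$, let $u_m$ be the sum of the $g_\ell$ over the copies $\ell$ of $m$. It equals $f(m)$ at each copy of $m$ and zero at all other sources. It therefore descends to a continuous function on $\Gamma$, and $\sum_mu_m=f$. If $f(m)=0$, then $u_m=0$.

We check that distinct copies $\ell,\ell'$ of $m$ have disjoint sets $\{g_\ell>0\}$ and $\{g_{\ell'}>0\}$. This is clear if they lie in different trees. Otherwise the path $P$ between them comes from a cycle meeting $M$ only at $m$. That cycle belongs to $\mathcal E$, so $P$ is a segment, on which $g_\ell=w_{P,\ell}$ and $g_{\ell'}=w_{P,\ell'}$. The sum of $\sigma_P(v)$ over the interior vertices of $P$ is the influx of the cycle, which is at least $\max_Pf$. By Lemma \ref{lem:path}, the two functions are nowhere both positive on $P$. Both are non-increasing away from $P$, so the same is true on the whole tree.

For $0<t\leq f(m)$, the set $\{u_m\geq t\}$ is thus a wedge, at $m$, of the trees $\{g_\ell\geq t\}$. Hence $u_m$ is unimodal when $f(m)>0$.

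The implicit form stores the segments with their numbers $\lambda_i$, $D(v_i)$ and $A(v_i)$. Each function \eqref{eq:slice} has at most four breakpoints that are not vertices. So one traversal using \eqref{eq:product} writes out any $u_m$ in $O(V+\beta)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Z$ and $\cyc$ from Lemma \ref{lem:cutting}, run the greedy algorithm, and take $x$ from Lemma \ref{lem:feasible}. Let $M=S\cup Z^*$, and let $\mathcal E$ consist of the cycles of $\cyc_0$ disjoint from $S$.

A cycle outside $\cyc$ contains two vertices of $Z$. A cycle $C\in\cyc\setminus\mathcal E$ contains $z_C$ and a vertex of $S\cup Z$. A cycle $C\in\mathcal E$ is fed and meets $M$ only in $z_C$. So Theorem \ref{thm:assembly} applies on the subdivided graph. By Lemmas \ref{lem:necessary} and \ref{lem:minimal}, $|S|\leq\mu(f)$. Therefore
\[
|M|=|S|+|Z|+|\cyc|\leq\mu(f)+\beta .
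\]
Every step after Lemma \ref{lem:cutting} takes $O(V+\beta)$ operations.
\end{proof}

For integer inputs, all stored numbers are half-integers of size $O((V+\beta)\max f)$. The algorithm is therefore polynomial in the bit model as well.

\subsection{Consequences for trees}\label{sec:trees}

Call a subtree $T$ \emph{forced} if
\[
\sum_{v\in T}f(v)>\sum_{e\text{ has an end in }T}c(e).
\]
The following is the analogue for trees of the count of disjoint forced-max intervals on the line \cite{BG11,Govc}.

\begin{cor}
For edge-linear $f\geq0$ on a finite tree, $\ucat(f)$ is the largest number of pairwise vertex-disjoint forced subtrees.
\end{cor}

\begin{proof}
No allocation feeds all vertices of a forced subtree. By Lemmas \ref{lem:restrict} and \ref{lem:necessary}, a disjoint family has at most $\ucat(f)$ members.

Run the algorithm with $Z$ and $\cyc$ empty, so that $|S|=\ucat(f)$. For $s\in S$, let $Y_s\subset T_s$ consist of the vertices reached from $s$ by descending in $T_s$ through vertices of positive demand only. Summing the identity $d(v)=f(v)-\sum_eo(e)$ over $v\in Y_s$ gives
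\[
\sum_{v\in Y_s}f(v)-\sum_{e\text{ has an end in }Y_s}c(e)=d(s)-c(e_s)>0 .
\]
So the $Y_s$ span disjoint forced subtrees.
\end{proof}

For $0<p<\infty$, the unimodal $p$-category of $f$ equals $\ucat(f^p)$. It was conjectured in \cite{BG11} to be non-decreasing in $p$. Govc \cite{Govc} proved this on the line and the circle, and disproved it on certain graphs and on the plane.

\begin{cor}
For edge-linear $f\geq0$ on a finite tree and $0<p\leq q<\infty$, we have $\ucat(f^p)\leq\ucat(f^q)$.
\end{cor}

\begin{proof}
Put $F=f^q$ and $\theta=p/q\leq 1$. By \S\ref{sec:setup}, only the vertex values of $F$ and $F^\theta$ matter. Take $R$ and $x$ for $F$ from Lemma \ref{lem:necessary}, so that $|R|\leq\ucat(F)$, and let $c$ denote the capacities for $F$. Define $x'(e,v)=x(e,v)F(v)^{\theta-1}$, or zero if $F(v)=0$.

If $c(e)>0$, then $F(v)^{\theta-1}\leq c(e)^{\theta-1}$ at both ends of $e$. If $c(e)=0$, both amounts on $e$ vanish. In either case the two amounts of $x'$ on $e$ total at most $c(e)^\theta$. Thus $x'$ is an allocation for $F^\theta$, and it feeds every vertex outside $R$. Theorem \ref{thm:assembly} gives $\ucat(F^\theta)\leq|R|$.
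\end{proof}

\section{Sharpness of the error bound}\label{sec:hard}

\subsection{A circle with one tail}

We reduce from the following problem: given positive integers $a_1,\dots,a_{2k}$ with sum $B$ and with $\max a_i<2\min a_i$, decide whether some $k$ of them sum to $B/2$. It is NP-hard. Indeed, an instance of the NP-complete problem \textsc{Partition} \cite{GJ} with $k$ numbers is brought to this form by appending $k$ zeros and adding to every entry a constant larger than all of them.

Put $t=2\max a_i+1$, $n=6k$ and $H=nt$. The graph $L$ consists of a tail $p_1q_1p_2q_2\cdots p_nq_n$ and a cycle of $12k$ edges through $r=q_n$. On the tail, let
\[
f(p_j)=3H,\qquad
f(q_j)=\begin{cases}kt-B,& j\leq k,\\ 5kt-B,&k<j\leq5k,\\ H,&j>5k.\end{cases}
\]
Starting from $r$, divide the cycle into $2k$ consecutive blocks of six edges. On the cycle let $f=H-g$, where the values of $g$ at the seven vertices of block $i$ are
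\begin{equation}\label{eq:block}
0,\quad t+a_i,\quad 2a_i,\quad t+2a_i,\quad 2a_i,\quad t+a_i,\quad 0 .
\end{equation}
All values of $f$ are positive. Each block has one \emph{middle peak} of $g$ and two \emph{outer peaks}, so there are $n$ peaks in all.

\begin{lem}\label{lem:gadget}
If some $k$ of the $a_i$ sum to $B/2$, then $\ucat(f)\leq n$. Otherwise $\mu(f)\geq n+1$.
\end{lem}

\begin{proof}
Suppose that $J$ is a set of $k$ indices with $\sum_{i\in J}2a_i=B$. In block $i$, write $g$ as a sum of three edge-linear functions vanishing outside the block. With $a=a_i$, their values at the five interior vertices are
\[
\begin{array}{c|c}
i\in J& i\notin J\\ \hline
(t+a,\ 2a,\ 2a,\ 0,\ 0)&(t-a,\ 0,\ 0,\ 0,\ 0)\\
(0,\ 0,\ t-2a,\ 0,\ 0)&(2a,\ 2a,\ t+2a,\ 2a,\ 2a)\\
(0,\ 0,\ 2a,\ 2a,\ t+a)&(0,\ 0,\ 0,\ 0,\ t-a).
\end{array}
\]
Number these functions $w_1,\dots,w_n$, placing the middle functions with $i\in J$ first and the middle functions with $i\notin J$ last. Let $m_j=\max w_j>0$. The partial sums of the $m_j$ at $k$, $5k$ and $n$ are $kt-B$, $5kt-B$ and $H$. Hence
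\begin{equation}\label{eq:prefix}
m_1+\dots+m_j\leq f(q_j)\quad\text{for all $j$, with equality for $j=n$.}
\end{equation}
Define an edge-linear $u_j$ as follows. It is zero at the tail vertices before $p_j$, equals $f-\sum_{l<j}m_l$ at $p_j$ and $q_j$, and equals $m_j$ at the later tail vertices. On the cycle it equals $m_j-w_j$. By \eqref{eq:prefix}, $u_j$ is well defined at $r$ and non-increasing away from $p_j$ along the tail. On the cycle it is non-increasing from $r$ in both directions as far as the peak of $w_j$, where it vanishes. So the $u_j$ are unimodal, and their sum is $f$.

Conversely, suppose that $\mu(f)\leq n$. Since $f(p_j)$ exceeds the sum of the values at its neighbors, each $p_j$ is the root of one of the monotone trees. So there are exactly $n$ trees $u_1,\dots,u_n$, with $u_j$ rooted at $p_j$. Put $m_j=u_j(r)$. For $l\leq j$ the path from $p_l$ to $r$ passes through $q_j$, so \eqref{eq:prefix} holds again.

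List the vertices of the cycle from $r$ back to $r$. Along this list $u_j$ is non-increasing and then non-decreasing. So $w_j=m_j-u_j$ is a sequence that starts at zero, rises weakly to a maximum of at most $m_j$, and falls weakly back to zero. These sequences sum to $g$. The positive increments of $g$ total $3t$ in each block, hence $H$ in all. Therefore
\[
H\leq\sum_j\max w_j\leq\sum_jm_j=H,
\]
and $\max w_j=m_j$ for every $j$.

At a peak $y$ with neighbors $y^\pm$ we have $g(y)>g(y^-)+g(y^+)$. So some $w_j$ is larger at $y$ than at both neighbors, and $y$ is its only maximum point. As there are $n$ peaks and $n$ sequences, this matches them bijectively. Each sequence $w_l$ not matched to $y$ satisfies $w_l(y)\leq w_l(y^-)+w_l(y^+)$. For the one that is matched to $y$, it follows that
\[
g(y)-g(y^-)-g(y^+)\leq m_j\leq g(y).
\]
Put $\delta_j=m_j-t$. By \eqref{eq:block}, $|\delta_j|\leq2a_i$ if $j$ is matched to the middle peak of block $i$, and $|\delta_j|\leq a_i$ if it is matched to an outer one.

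From \eqref{eq:prefix} we obtain $\sum_{j\leq k}\delta_j\leq-B$ and $\sum_{j>5k}\delta_j\geq B$. Thus
\begin{equation}\label{eq:two}
\sum_{j\leq k}|\delta_j|\geq B,\qquad\sum_{j>5k}|\delta_j|\geq B .
\end{equation}
These sums involve $2k$ indices. The $2k$ bounds for the middle peaks total $2B$, and each exceeds every bound for an outer peak. So the indices in \eqref{eq:two} are matched to the middle peaks, each attains its bound, and both inequalities are equalities. The first of them exhibits $k$ of the numbers $2a_i$ with sum $B$.
\end{proof}

\subsection{Other graphs}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\beta$ copies of $(L,f)$ and join their vertices $p_1$ to one new vertex with value zero. The homeomorphism type $X_\beta$ of this graph depends only on $\beta$.

If the instance has a solution, extend the components of Lemma \ref{lem:gadget} linearly over the new edges. This gives $\mu\leq\ucat\leq\beta n$. If it has none, then $\ucat\geq\mu\geq\beta(n+1)$, because a monotone tree vanishing at the new vertex is positive in at most one copy. The cases are distinguished by whether $N\leq\beta n+\beta-1$.
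\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
If $X$ is neither a tree nor a circle, one of its cycles passes through a vertex of degree at least three. So a graph of size $O(n)$ homeomorphic to $X$ contains $L$ as a subgraph, with every other edge having at most one end in $L$. Extend $f$ by zero at the other vertices. The set $\{f>0\}$ is then $L$ with some half-open pendant edges attached.

A unimodal function on $L$, extended linearly to zero along these edges, remains unimodal. Conversely, a component of the extended function restricts on $L$ to a unimodal function or to zero, since an arc in $\{f>0\}$ between points of $L$ stays in $L$. The category is therefore unchanged, and Lemmas \ref{lem:gadget} and \ref{lem:restrict} give NP-hardness.

Trees are covered by Theorem \ref{thm:main}. The circle was solved by Govc \cite{Govc}; we include a short argument for the time bound. If $f$ vanishes at a vertex, cut there to obtain a path. Otherwise $\ucat(f)\geq2$. Let $\rho$ be the least size of a nonempty vertex set outside which some allocation feeds every vertex. Lemmas \ref{lem:restrict} and \ref{lem:necessary} and Theorem \ref{thm:assembly} give $\ucat(f)=\max(2,\rho)$. By Lemmas \ref{lem:feasible} and \ref{lem:minimal}, the greedy algorithm with $Z=\{v\}$ and $\cyc=\emptyset$ finds a smallest such set containing $v$, namely $S\cup\{v\}$. Trying every $v$ takes $O(V^2)$ operations.
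\end{proof}

\section{Conclusions}\label{sec:concl}

Unless $\mathrm{P}=\mathrm{NP}$, the least additive error attainable in polynomial time on the class of connected graphs with first Betti number $\beta$ is exactly $\beta$. Three remarks delimit this result.

\begin{enumerate}
\item Listing all values of all components cannot be done in linear time, even on trees. Join a vertex of value $k$ to $k$ legs with successive values $1,2$, and to a path of $N\geq k$ edges along which $f$ decreases from $k$ to $k-\frac12$. The category is $k$, and in a minimal decomposition the end of each leg is the root of one of the monotone trees of Lemma \ref{lem:restrict}. Each component is then at most $1$ at the vertices of the long path, and so each is at least $\frac12$ there. This gives $kN$ nonzero values, which is of order $V\,\ucat(f)$.

\item The reduction in \S\ref{sec:hard} uses integers written in binary. It does not decide the complexity on a fixed homeomorphism type when the values are written in unary.

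\item For $\beta>0$ the components we construct may have breakpoints inside edges, and their excursion sets may have disconnected intersections. Theorem \ref{thm:main} therefore makes no claim, on graphs with cycles, about decompositions required to be linear on the given edges or about the strong unimodal category of \cite{BG}.
\end{enumerate}

\end{document}
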